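# A Short Convergence Proof for Byzantine-Robust Approximate Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract—Cao and Lai gave linear-quadratic error bounds for two Byzantine-robust Newton methods, one median-based (MNM) and one comparison-based (CNM). We derive both bounds from a single residual identity. The proof needs no uniform convergence theorem for gradients, no covering of the parameter set and no expansion of inverse Hessians. It also removes one assumption and lowers the constants. The original statements need a correction: we give examples showing that, read literally, they are false. When truncating the sample Hessians causes little bias, we recover the original inequalities for every step that starts independently of the data, and for all iterates of a quadratic loss. For Lipschitz sample Hessians we obtain them for all iterates, with an explicit correction to the Hessian error.**

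## I. Introduction

Second-order methods such as DANE [3] and GIANT [4] save communication in distributed learning by using the curvature of each worker's loss. Both average the workers' messages, so one Byzantine worker can control the update.

For gradient descent, Chen, Su and Xu [2] obtained robustness through the geometric median. Cao and Lai [1] made GIANT robust in two ways. Their MNM algorithm takes two geometric medians per iteration, and their CNM algorithm screens messages against a clean sample held by the server. Other robust methods that use curvature are studied in [5]–[7]. Those works analyze different algorithms, and we know of no other proof of the two convergence theorems of [1].

The proof in [1] imports a uniform convergence theorem for gradients from [2], which rests on covering the parameter set at many scales. It then compares inverse Hessians, through a second high-probability median estimate for MNM and a Neumann series for CNM. We replace these steps by three observations.

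1. The gradient error at $\theta$ is the gradient error at the minimizer plus an integral of the Hessian error. Gradients therefore have to concentrate at one point only.
2. A local direction can be compared with the true Newton direction through the residual of its linear system. One identity serves both algorithms.
3. In Euclidean space, two successive medians cost less than the constant that [1] pays for one. Hence this direct comparison loses nothing.

We do not prove the theorems of [1] in their literal form, because that form is false (Section V). The Hessian estimate in [1, Lemma 2] is proved at a fixed point but applied at data-dependent iterates. Its proof also assumes that discarding atypical samples leaves the mean Hessian unchanged. We measure these two effects by parameters $\Lambda$ and $b$. Corollaries 1 and 2 recover the original bounds when the effects are absent.

The ingredients have earlier sources. The median lemma is Minsker's [8], and the counting of good workers follows [2], [8]. Matrix concentration comes from Tropp's method [9]. Concentrating at the minimizer and then using Lipschitz Hessians is familiar from [10], [11], and Hessian similarity drives the analyses in [3], [12]. Measuring a Newton direction by its residual is classical [13]. Our contribution is the resulting short proof and the corrected statements.

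Section II gives the model, and Section III recalls the algorithms. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The appendices contain the proofs.

## II. Model

Let $\Theta\subset\mathbb R^d$ be convex with nonempty interior. It need not be bounded. The population risk $F(\theta)=\mathbb E f(X,\theta)$ has a minimizer $\theta^*\in\Theta$ with $\nabla F(\theta^*)=0$. Both $F$ and $f(x,\cdot)$ are twice continuously differentiable. We write $H=\nabla^2F$ and use $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1.** *For all $\theta\in\Theta$, $hI\preceq H(\theta)\preceq MI$, where $h>0$.*

Machine $j$ holds $n$ i.i.d. samples, indexed by $\mathcal S_j$. Put
$$f_j(\theta)=\frac1n\sum_{i\in\mathcal S_j}f(X_i,\theta),\qquad H_j=\nabla^2f_j .$$
The workers are $j=1,\dots,m$, and their samples are independent. In CNM the server is machine $0$. Only its sample enters that analysis, so there $n=|\mathcal S_0|$.

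In each round, at most $q$ workers send arbitrary vectors. These attackers may know all the data and may change between rounds. We write $r_t=\|\theta_t-\theta^*\|$. Every statement about step $t$ presupposes $\theta_{t-1}\in\Theta$.

## III. Algorithms

Both algorithms are from [1]. All gradients and Hessians in this section are evaluated at $\theta_{t-1}$.

### A. Fewer Than Half Attackers: MNM

A geometric median of $x_1,\dots,x_m$ is a minimizer of $z\mapsto\sum_j\|z-x_j\|$. Honest workers send $\nabla f_j$, and the server broadcasts a geometric median $g$ of the messages. Honest workers then send $H_j^{-1}g$. The server takes a geometric median $G$ of these messages and sets $\theta_t=\theta_{t-1}-\eta G$.

### B. Any Number of Attackers: CNM

Fix $\xi_1,\xi_2,\mu\ge0$ and let $\tilde H_j=H_j+\mu I$. The server forms $g$ by averaging $\nabla f_0$ with the reported gradients that lie within $\xi_1\|\nabla f_0\|$ of it. Honest workers then send $\tilde H_j^{-1}g$. The server forms $G$ by averaging $\tilde H_0^{-1}g$ with the reports that lie within $\xi_2\|\tilde H_0^{-1}g\|$ of it, and sets $\theta_t=\theta_{t-1}-G$. Since balls are convex, under any attack
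$$\|g-\nabla f_0\|\le\xi_1\|\nabla f_0\|,\qquad \|G-\tilde H_0^{-1}g\|\le\xi_2\|\tilde H_0^{-1}g\|. \tag{1}$$

## IV. Convergence Analysis

### A. Convergence of MNM

We show that most honest workers send a direction close to $p=H^{-1}\nabla F$, so that their median is also close to $p$. The next three assumptions correspond to Assumptions 2, 4 and 5 of [1]. We do not use its Assumption 3, on sub-exponential gradient increments.

**Assumption 2.** *For all unit vectors $v$ and all $|s|\le1/\alpha_1$, we have $\mathbb E\, e^{s\langle\nabla f(X,\theta^*),v\rangle}\le e^{\sigma_1^2s^2/2}$.*

**Assumption 3.** *There is a set $\mathcal X_0$ with $\Pr\{X\notin\mathcal X_0\}\le\delta_0/n$ such that $0\prec h'I\preceq\nabla^2f(x,\theta)\preceq M'I$ for all $x\in\mathcal X_0$ and $\theta\in\Theta$.*

This is strong convexity and smoothness with high probability, which is how [1] interprets and uses its Assumption 4.

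**Assumption 4.** *$H$ is $L$-Lipschitz on $\Theta$.*

Let $W_x(\theta)=\nabla^2f(x,\theta)-H(\theta)$, and define
$$b=\sup_{\theta}\big\|\mathbb E[W_X(\theta)\mid X\in\mathcal X_0]\big\|,\qquad 
\Lambda=\sup_{x\in\mathcal X_0,\ \theta\ne\theta^*}\frac{\|W_x(\theta)-W_x(\theta^*)\|}{\|\theta-\theta^*\|}.$$
The truncation bias $b$ is zero if $\Pr\{X\in\mathcal X_0\}=1$, and [1, Appendix A] treats it as zero. If the sample Hessians are $L'$-Lipschitz, then $\Lambda\le L+L'$. For a quadratic loss plus a data-independent regularizer, $\Lambda=0$.

Fix $\delta_g,\delta_H\in(0,1)$ and put
$$\delta=\delta_0+\delta_g+\delta_H,\qquad 
\Delta_1=\sigma_1\sqrt{\frac{2\log(6^d/\delta_g)}{n}},\qquad 
\Delta=b+M'\sqrt{\frac{\log(4d/\delta_H)}{2n}} .$$
Throughout this section, Assumptions 1–4 hold and $\Delta_1\le\sigma_1^2/\alpha_1$. This sample-size condition is implicit in [1], since the gradient estimate taken from [2] requires it.

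Call machine $j$ *$\beta$-accurate at $\theta$* if, at that point,
$$H_j\succeq h'I,\qquad \|H_j-H\|\le\beta,\qquad \|\nabla f_j-\nabla F\|\le2\Delta_1+\beta\|\theta-\theta^*\|. \tag{2}$$

**Proposition 1.** *For each machine, each of the following holds with probability at least $1-\delta$.*

*(a) For a given $\theta\in\Theta$, the machine is $\Delta$-accurate at $\theta$.*

*(b) If $\Lambda<\infty$, the machine is $(\Delta+\Lambda\|\theta-\theta^*\|)$-accurate at every $\theta\in\Theta$.*

*Proof.* See Appendix A. □

The two parts lead to two settings, which we treat together.

- **Setting (a).** We consider one step $t$, with $\theta_{t-1}$ independent of the data used in that step, and put $\beta=\Delta$. This covers the first step and any step that uses fresh samples.
- **Setting (b).** We assume $\Lambda<\infty$, consider all steps simultaneously on the same data, and put $\beta=\Delta+\Lambda r_{t-1}$.

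For any value of $\beta$, write $\lambda=\max\{h',h-\beta\}$.

**Lemma 1.** *Let $\theta\in\Theta$, $r=\|\theta-\theta^*\|$ and $p=H(\theta)^{-1}\nabla F(\theta)$. Then*
$$\|\theta-\theta^*-p\|\le\frac{Lr^2}{2h}. \tag{3}$$
*If machine $j$ is $\beta$-accurate at $\theta$, then for every $v\in\mathbb R^d$ and $\mu\ge0$,*
$$\|(H_j+\mu I)^{-1}v-p\|\le\frac{\|v-\nabla F\|+(\beta+\mu)Mr/h}{\lambda+\mu}. \tag{4}$$

*Proof.* See Appendix B. □

For $\alpha\in(0,1/2)$, let
$$c_\alpha=\frac{1-\alpha}{\sqrt{1-2\alpha}},\qquad C_\alpha=\frac{2(1-\alpha)}{1-2\alpha},\qquad\text{so that}\quad 1\le c_\alpha^2\le \frac{C_\alpha}2 .$$
The analysis in [1] uses $C_\alpha$, which is Minsker's constant for Banach spaces. We use his constant for Hilbert spaces.

**Lemma 2** (Minsker [8, Lemma 2.1(a)])**.** *If at least $(1-\alpha)m$ of the points $x_1,\dots,x_m\in\mathbb R^d$ lie within distance $u$ of $y$, then every geometric median lies within $c_\alpha u$ of $y$.*

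*Proof.* Appendix C gives Minsker's argument. □

Let $D(a\|\delta)=a\log\frac a\delta+(1-a)\log\frac{1-a}{1-\delta}$.

**Theorem 1.** *Let $0<\eta\le1$, $\alpha\in(q/m,1/2)$ and $\delta<\alpha-q/m$. In either setting, with probability at least $1-e^{-mD(\alpha-q/m\|\delta)}$, MNM satisfies*
$$r_t\le(1-\eta)r_{t-1}+\frac{\eta L}{2h}r_{t-1}^2+\frac{\eta C_\alpha}{\lambda}\Big(\frac{\beta M}{h}r_{t-1}+\Delta_1\Big). \tag{5}$$

*Proof.* See Appendix D. □

Since $\lambda\ge h'$, the bound is linear-quadratic in both settings. To compare it with [1], recall the Hessian error defined in [1, (29)] for $\delta_3'\in(0,1)$:
$$\Delta_3=\sqrt{\frac{14(M\vee M')^2\log(2d/\delta_3')}{3n}} .$$
The bounds of [1] also contain a covering term $\Delta_2$, of order $\sqrt{d\log n/n}$.

**Corollary 1.** *Let $\eta,\alpha$ be as in Theorem 1. Take the confidence parameters of [1]: $\delta_3,\delta_4\in(0,\alpha-q/m)$, $\delta_3'\le\delta_4$, $\delta_0\le\delta_3/3$ and $\delta_g=\delta_3/6$. Suppose $b\le\Delta_3/30$. In setting (a), and in setting (b) with $\Lambda=0$,*
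$$r_t\le\Big(1-\eta+\eta C_\alpha\frac{\Delta_3M}{hh'}\Big)r_{t-1}+\frac{\eta L}{2h}r_{t-1}^2+\frac{\eta C_\alpha\Delta_1}{h}\Big(1+\frac{\Delta_3}{h'}\Big) \tag{6}$$
*with probability at least $1-e^{-mD(\alpha-q/m\|\delta_3\vee\delta_4)}$. In setting (b) with $\Lambda>0$, the same holds with $\Delta_3+\Lambda r_{t-1}$ in place of $\Delta_3$ in (6).*

*Proof.* See Appendix D. □

Inequality (6) implies that of [1, Theorem 1] term by term. The linear coefficient there has the further term $8\eta C_\alpha\Delta_2(1+C_\alpha\Delta_3/h')/h$, and the constant term is at least four times ours. The failure probability there is a sum of two exponentials, one of which is ours.

### B. Convergence of CNM

For CNM, the inequalities (1) take the place of Lemma 2. Put $\kappa=(1+\xi_1)(1+\xi_2)-1$.

**Theorem 2.** *In either setting, and for any number of attackers, with probability at least $1-\delta$ CNM satisfies*
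$$r_t\le\frac{L}{2h}r_{t-1}^2+\frac{\kappa M+(1+\kappa)\beta+(\beta+\mu)M/h}{\lambda+\mu}\,r_{t-1}+\frac{2(1+\kappa)\Delta_1}{\lambda+\mu}. \tag{7}$$

*Proof.* See Appendix E. □

In terms of $\kappa$, the constants of [1, Theorem 2] are
$$\gamma_1=\frac{\kappa M+8(1+\kappa)\Delta_2}{h'+\mu}+\frac{\Delta_4M}{h},\qquad
\gamma_2=\frac{4(1+\kappa)\Delta_1}{h'+\mu},\qquad
\Delta_4=\frac{\mu}{h+\mu}+\frac{2\Delta_3}{h+\mu-\Delta_3}.$$
Where the formulas of [1] disagree, we follow its derivations. Thus $\gamma_1$ is its (64), as (40) omits a factor $M$, and $\Delta_3$ is its (29), as (38) omits $M'$. The step size of CNM is $\eta=1$.

**Corollary 2.** *Let $\delta_5\in(0,1)$, $\delta_g=\delta_5/3$ and $b\le\Delta_3/30$. Let $n=|\mathcal S_0|$ be sufficiently large, with the other constants fixed. In setting (a), and in setting (b) with $\Lambda=0$,*
$$r_t\le\frac L{2h}r_{t-1}^2+\gamma_1r_{t-1}+\gamma_2$$
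*with probability at least $1-\delta_5-\delta_3'-\delta_0$. If $\kappa\le1$, the only additional requirement on $n$ is $\Delta_3<h+\mu$, and $\Delta_2$ may be replaced by $0$.*

*Proof.* See Appendix E. □

These are the inequality and the probability of [1, Theorem 2].

## V. Counterexamples

We show that neither $\Lambda$ nor $b$ can be ignored. In both examples,
$$d=1,\qquad \Theta=[-2,2],\qquad F(\theta)=\theta^2/2,\qquad \theta_0=1 .$$
Thus $h=M=1$, $L=0$ and $\theta^*=0$. For MNM we take one honest worker, and for CNM we take $\xi_1=\xi_2=0$. Each algorithm is then driven by a single sample of size $n$.

Both losses below satisfy $|f'(x,0)|\le1$ and $|f'(x,\theta)-f'(x,0)-\theta|\le|\theta|$. By Hoeffding's lemma, the two sub-exponential assumptions of [1] hold with all parameters equal to $1$. Fix confidence parameters small enough that [1] claims success probability above $1/2$, and let $n\to\infty$. Then $\Delta_1,\Delta_2,\Delta_3\to0$.

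### A. Data-Dependent Iterates

We let the first iterate encode the sample, a device known from lower bounds in stochastic convex optimization [14], [15].

Let $X$ be uniform on a set of $2n$ points in $[-1/n,1/n]$ with mean zero. Choose the points so that distinct multisets $S$ of size $n$ have distinct averages $\bar x_S$. Centering and rescaling $2n$ rationally independent numbers achieves this.

For each $S$, put $u_S=(1-\bar x_S)/2$. Choose a mean-zero function $s_S(x)\in\{\pm1\}$ that equals $1$ on $S$. Choose smooth functions $\psi_S$ with disjoint supports in $(0,1)$ such that $|\psi_S'|\le1/n$ and $|\psi_S''|\le1=\psi_S''(u_S)$. Narrow rescalings of one bump function will do. Define
$$f(x,\theta)=\frac{\theta^2}2+x\theta+\frac12\sum_Ss_S(x)\psi_S(\theta).$$
All assumptions of [1] hold, with $h'=1/2$ and $M'=3/2$. Moreover $b=0$.

Run MNM with $\eta=1/2$, or CNM with $\mu=1$. If the sample is $S$, then $\theta_1=u_S\to1/2$. At this point the empirical Hessian is exactly $3/2$, and the empirical gradient is $\theta_1+O(1/n)$. Hence $\theta_2\to1/3$ for MNM and $\theta_2\to3/10$ for CNM. Both theorems of [1] assert $|\theta_2|\le1/4+o(1)$. For large $n$, they fail with probability one.

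### B. Truncation Bias

Let $\epsilon=n^{-2}$. Let $X=-1/2$ with probability $1-\epsilon$, and $X=(1-\epsilon)/(2\epsilon)$ otherwise, so that $\mathbb EX=0$. Take $f(x,\theta)=\theta^2/2+x\psi(\theta)$. Here $\psi(0)=\psi'(0)=0$, $0\le\psi''\le1=\psi''(1)$, and $\psi''$ is supported in an interval of length $\epsilon$. The assumptions of [1] hold with $\mathcal X_0=\{-1/2\}$, $h'=1/2$ and $M'=1$, but $b=1/2$.

With probability at least $1-1/n$, every sample equals $-1/2$. A full step ($\eta=1$ or $\mu=0$) then gives $\theta_1\to-1$, whereas both theorems of [1] assert $\theta_1\to0$.

## VI. Conclusion

The bounds for MNM and CNM follow from gradient concentration at the minimizer, Hessian concentration and one residual identity. The covering argument and the assumption on gradient increments are unnecessary. Some control of the truncation bias is needed, and so is some control of how the sample Hessians vary when data are reused.

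## Appendix A: Proof of Proposition 1

*The gradient at $\theta^*$.* Take a $1/2$-net $V$ of the unit sphere with $|V|\le5^d$, so that $\|y\|\le2\max_{v\in V}\langle y,v\rangle$ for all $y$. Chernoff's bound with $s=\Delta_1/\sigma_1^2\le1/\alpha_1$ gives
$$\Pr\{\|\nabla f_j(\theta^*)\|>2\Delta_1\}\le5^de^{-n\Delta_1^2/(2\sigma_1^2)}\le\delta_g. \tag{8}$$

*Hoeffding's inequality for matrices.* For i.i.d. symmetric matrices $0\preceq A_i\preceq I$ with mean $\bar A$,
$$\Pr\Big\{\Big\|\frac1n\sum_iA_i-\bar A\Big\|>u\Big\}\le2d\,e^{-2nu^2}. \tag{9}$$
We check the constant. Convexity gives $e^{sA_i}\preceq I+(e^s-1)A_i$. Operator monotonicity of the logarithm, followed by the scalar Hoeffding lemma on the eigenvalues of $\bar A$, gives
$$\log\mathbb Ee^{sA_i}\preceq\log\big(I+(e^s-1)\bar A\big)\preceq s\bar A+\tfrac{s^2}8I .$$
For independent bounded symmetric matrices $Y_i$, [9, Lemma 3.4] states that $\mathbb E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Y_i}$. Applied to $sA_1,\dots,sA_n,-ns\bar A$, it yields
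$$\mathbb E\operatorname{tr}\exp\Big(s\sum_i(A_i-\bar A)\Big)\le d\,e^{ns^2/8}.$$
Markov's inequality with $s=\pm4u$ proves (9).

*From Hessians to gradients.* Let $W=H_j-H$ and $\overline W(\theta)=\int_0^1W(\theta^*+s(\theta-\theta^*))\,ds$. Then
$$\nabla f_j(\theta)-\nabla F(\theta)=\nabla f_j(\theta^*)+\overline W(\theta)(\theta-\theta^*). \tag{10}$$
With probability at least $1-\delta_0$, all $n$ samples lie in $\mathcal X_0$, and then $H_j\succeq h'I$. Conditionally on this event the samples remain i.i.d. By (8) and (10), it suffices to show that $\|W(\theta)\|,\|\overline W(\theta)\|\le\beta$ with conditional probability at least $1-\delta_H$.

(a) Up to a deterministic shift, each of $W(\theta)$ and $\overline W(\theta)$ is an average of i.i.d. matrices between $0$ and $M'I$. Each has conditional mean of norm at most $b$. By (9), each has norm above $\Delta$ with probability at most $\delta_H/2$.

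(b) Apply the same bound to $W(\theta^*)$ alone. When it holds, $\|W(\theta)\|\le\Delta+\Lambda\|\theta-\theta^*\|$ for every $\theta$. Integrating gives the same bound for $\overline W(\theta)$. □

## Appendix B: Proof of Lemma 1

Since $\nabla F(\theta^*)=0$,
$$\theta-\theta^*-p=H(\theta)^{-1}\int_0^1\big[H(\theta)-H(\theta^*+s(\theta-\theta^*))\big](\theta-\theta^*)\,ds .$$
The integrand has norm at most $L(1-s)r^2$, which proves (3).

Since $Hp=\nabla F$, we have the residual identity
$$(H_j+\mu I)^{-1}v-p=(H_j+\mu I)^{-1}\big[v-\nabla F+(H-H_j-\mu I)p\big].$$
By (2), $H_j\succeq\lambda I$. Also $\|p\|\le Mr/h$. Taking norms proves (4). □

## Appendix C: Proof of Lemma 2

Let $z$ be a geometric median and $R=\|z-y\|$. We may assume $R>u$. Move $z$ toward $y$ at unit speed. Seen from $z$, a point within $u$ of $y$ makes an angle at most $\arcsin(u/R)$ with the motion. Its distance therefore initially decreases at rate at least $\sqrt{1-u^2/R^2}$. Every other distance increases at rate at most $1$. Minimality of $z$ forces $(1-\alpha)\sqrt{1-u^2/R^2}\le\alpha$, which is $R\le c_\alpha u$. □

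## Appendix D: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* The events of Proposition 1 are independent across workers. (In setting (a), first condition on $\theta_{t-1}$.) By the binomial Chernoff bound, with the stated probability at most $\alpha m-q$ of them fail. Then at least $(1-\alpha)m$ workers are both honest and accurate in each round.

Write $r=r_{t-1}$ and evaluate everything at $\theta_{t-1}$. Lemma 2 with center $\nabla F$ gives $\|g-\nabla F\|\le c_\alpha(2\Delta_1+\beta r)$. Now apply (4) with $v=g$ and $\mu=0$, and then Lemma 2 with center $p$:
$$\|G-p\|\le\frac{c_\alpha}{\lambda}\Big(c_\alpha(2\Delta_1+\beta r)+\frac{\beta Mr}h\Big)\le\frac{C_\alpha}\lambda\Big(\Delta_1+\frac{\beta Mr}h\Big).$$
The last step uses $M\ge h$ and $c_\alpha\le c_\alpha^2\le C_\alpha/2$. Finally,
$$\theta_t-\theta^*=(1-\eta)(\theta_{t-1}-\theta^*)+\eta(\theta_{t-1}-\theta^*-p)+\eta(p-G),$$
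so (3) gives (5). □

*Corollary 1.* Take $\delta_H=\delta_3'/2$. Then $\delta\le(\delta_3+\delta_3')/2\le\delta_3\vee\delta_4$. This gives the probability, because $D(a\|\cdot)$ decreases on $(0,a)$. Since $\delta_3'<1/2$, we have $\log(4d/\delta_H)\le2\log(2d/\delta_3')$, and hence
$$\Delta\le\Big(\tfrac1{30}+\sqrt{\tfrac3{14}}\Big)\Delta_3\le\tfrac12\Delta_3. \tag{11}$$
In (5), use $1/\lambda\le1/h'$ for the term containing $M$. For the term containing $\Delta_1$, use $h/\lambda\le1+\beta/\lambda\le1+\beta/h'$. □

## Appendix E: Proofs of Theorem 2 and Corollary 2

*Theorem 2.* Apply Proposition 1 to the server, and write $r=r_{t-1}$. By (1) and (2),
$$\|G-\tilde H_0^{-1}\nabla f_0\|\le\frac{\xi_2\|g\|+\|g-\nabla f_0\|}{\lambda+\mu}\le\frac{\kappa\|\nabla f_0\|}{\lambda+\mu}\le\frac{\kappa(Mr+2\Delta_1+\beta r)}{\lambda+\mu}.$$
Adding (4) with $v=\nabla f_0$, and then (3), gives (7). □

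*Corollary 2.* Take $\delta_H=\delta_3'$. Again $\log(4d/\delta_H)\le2\log(2d/\delta_3')$, so $\beta=\Delta\le\Delta_3/2$ as in (11). If $\Delta_3<h+\mu$, then
$$\frac{3\beta+\mu}{\lambda+\mu}\le\frac{3\beta+\mu}{h+\mu-\beta}\le\frac{\mu}{h+\mu}+\frac{4\beta}{h+\mu-\beta}\le\Delta_4. \tag{12}$$
Together with $\lambda\ge h'$, this accounts for every term of (7) except $(1+\kappa)\beta$. If $\kappa\le1$, that term is at most $2\beta M/h$, and (12) absorbs it too. If $\kappa>1$, use $\beta\le8\Delta_2$. This holds for large $n$ because $\sqrt n\,\Delta_3$ is constant and $\sqrt n\,\Delta_2\to\infty$. □
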